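# European day-ahead pricing when welfare maximization is easy: a complexity classification of sparse markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

European power exchanges maximize welfare subject to the existence of uniform prices at which no accepted block order loses money. We ask whether this requirement is a source of difficulty separate from the indivisibility of blocks. We study *sparse* markets: stepwise curves, a fixed number of areas coupled by transfer capacities, blocks of bounded length, and boundedly many orders per period, with bounded integer data and bounded prices. Welfare maximization then takes linear time.

We classify the European problem by the number of areas, the block length, and the group of allowed ratios between consecutive quantities of a block. Start from flat two-period blocks in one area, and allow a second area, three-period blocks, or ratios that are powers of one integer. Each extension alone leaves the problem polynomial. Any two make it NP-hard to tell whether the price requirement costs no welfare or all of it. A single non-integer ratio such as 3/2, allowed in both directions, is also enough for NP-hardness. For a periodically repeated book of flat blocks of length at most three in two areas, it is undecidable whether any horizon admits a trade.

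**Keywords:** auctions/bidding, block orders, equilibrium prices, dynamic programming, computational complexity.

**JEL classifications:** C61, C63, D44

## 1 Introduction

### Indivisibility or prices?

Clearing a European day-ahead auction involves two tasks. One must select fill-or-kill block orders that can be dispatched, and one must find prices that support the selection. Madani and Van Vyve [13] merge the two tasks into one primal-dual mixed integer program, from which they also derive a decomposition procedure. Related formulations and algorithms appear in [14, 15, 19].

The usual explanation for the difficulty of the problem concerns the first task (see e.g. [1]). Indeed, with one area and one period, matching blocks already contains the subset sum problem. The hard block-dominated instances of [13, Section 6.3] are of this kind, since all their blocks are moved to a single area and hour.

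Consider the opposite situation, in which a few short blocks per period are spread over a long horizon. The first task is then a longest path problem. *Does the second task preserve this structure?* A remark in [13, Section 6.1] gives a reason for doubt: correct solutions required very tight numerical tolerances. The authors connect this with their big-M constants. We shall see that extreme sensitivity can also come from the market rule itself. Overlapping blocks pass prices from one period to the next, and the digits of those prices can store an unbounded amount of information.

### Earlier work

We know of no earlier classification of this kind for European market rules. The closest results concern general mixed integer programs. Bienstock and Muñoz [3] solve bounded-treewidth problems within a tolerance $\varepsilon$, at a cost polynomial in $1/\varepsilon$. They show that a cost polynomial in $\log(1/\varepsilon)$ would imply P = NP. Brand, Koutecký and Ordyniak [7] obtain exact algorithms by bounding denominators, and observe that this approach already fails for a bidiagonal matrix with entries $2$ and $-1$. Section 3.2 gives an exact algorithm for markets whose price systems are of that type.

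Storing words in real numbers is a classical way to make piecewise affine systems compute [12, 16], and bounded-time reachability for such systems is NP-hard in dimension two [2]. We borrow this idea. Our task is to realize it with a fixed finite set of bids, each of which only bounds a weighted average of two or three consecutive prices, or a single price. A contrast between integer and non-integer multipliers also occurs in the determinization of discounted-sum automata [5].

### Contribution and structure of this article

Section 2 states the classification, Theorem 1. Section 3 proves its algorithmic part and Section 4 its hardness part. Section 5 derives consequences for formulations, numerical tolerances and repeated order books.

The negative results are worst-case statements. They use both buy and sell blocks, large (though, in Theorem 1, constant) quantities, and, when there are two areas, a line whose capacity varies with the period.

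## 2 Sparse Markets and European Prices

### 2.1 Description and notations

We use the model of [13] with stepwise curves and an available transfer capacity (ATC) network. Periods are $t=1,\dots,T$. Purchases count positively and sales negatively.

**Orders.** An hourly order $i$ has one area, one period, a quantity $Q^i$, a limit price $P^i$ and a variable $x_i\in[0,1]$. A block $j$ has one area, an interval of periods, nonzero quantities $Q^j_t$ of a common sign, a limit price $P^j$ and a variable $y_j\in\{0,1\}$. Its *length* is its number of periods, and its *ratios* are the numbers $Q^j_{t+1}/Q^j_t$. It is *flat* if its quantity is constant.

**Dispatches.** Flows between areas satisfy $0\le f_{l,l',t}\le C_{l,l',t}$. A *dispatch* is a triple $(x,y,f)$ in which net purchases equal net imports in each area and period. Its *selection* is $y$, and its welfare is
$$\sum_i Q^iP^ix_i+\sum_{j,t}Q^j_tP^jy_j .$$

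**Definition 1.** A *European solution* is a dispatch together with *supporting prices* $p_{l,t}$. These must satisfy the following conditions, each order being evaluated in its own area and periods:

$$Q^i(P^i-p_{l,t})>0\Rightarrow x_i=1,\qquad Q^i(P^i-p_{l,t})<0\Rightarrow x_i=0, \tag{1}$$

$$p_{l',t}>p_{l,t}\ \Rightarrow\ f_{l,l',t}=C_{l,l',t}\ \text{ and }\ f_{l',l,t}=0, \tag{2}$$

$$y_j=1\ \Rightarrow\ \sum_t Q^j_t(P^j-p_{l,t})\ge0. \tag{3}$$

**Definition 2.** Let $\kappa$ be a positive integer. A market is *$\kappa$-sparse* if:

- at most $\kappa$ orders are active in each period;
- all quantities, limit prices and capacities are integers of absolute value at most $\kappa$;
- market prices are required to lie in $[-\kappa,\kappa]$.

For a multiplicative group $G$ of positive rationals, $\mathcal M_\kappa(a,\ell,G)$ is the class of $\kappa$-sparse markets with at most $a$ areas, whose blocks have length at most $\ell$ and ratios in $G$.

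Let $W$ be the largest welfare of a dispatch, and $W_E$ the largest welfare of a European solution. Rejecting all blocks gives a European solution, by linear programming duality and truncation of prices to $[-\kappa,\kappa]$. Hence $0\le W_E\le W$.

Let $\sigma_t$ denote the set of accepted blocks active in period $t$. Given $\sigma_t$, dispatching this period is a minimum cost flow problem. If it is feasible, its optimal welfare $w_t(\sigma_t)$, including the period's share of block welfare, is an integer.

Conditions (1) and (2) are the complementary slackness conditions of this problem. They say that the dispatch is optimal and that the prices of period $t$ lie in a polytope $\Pi_t(\sigma_t)$. This polytope is defined by integer bounds and by inequalities $p_{l,t}\le p_{l',t}$. We take it to be empty if $\sigma_t$ cannot be dispatched.

### 2.2 The classification

Write $m^{\mathbb Z}=\{m^k:k\in\mathbb Z\}$.

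**Theorem 1.** *Fix $a,\ell\ge1$ and $G$. For each fixed $\kappa$, the value $W$ can be computed in time $O(T)$ on $\mathcal M_\kappa(a,\ell,G)$. Moreover:*

*(i) If $\ell=1$, or if $G=\{1\}$ and either $a=1$ or $\ell=2$, then for each fixed $\kappa$ the value $W_E$ can be computed in time $O(T)$.*

*(ii) If $a=1$, $\ell=2$ and $G=m^{\mathbb Z}$ for an integer $m\ge2$, then for each fixed $\kappa$ the value $W_E$ can be computed in polynomial time.*

*(iii) In every other case there is a constant $\kappa$ for which the following is NP-hard. Given a market in $\mathcal M_\kappa(a,\ell,G)$ with $W>0$, distinguish the case $W_E=W$ from the case $W_E=0$.*

For $\ell\ge2$ this gives the following table.

| | Flat blocks | $G=m^{\mathbb Z}$, integer $m\ge2$ | Any other $G$ |
|---|---|---|---|
| $a=1,\ \ell=2$ | linear | polynomial | NP-hard |
| $a=1,\ \ell\ge3$ | linear | NP-hard | NP-hard |
| $a\ge2,\ \ell=2$ | linear | NP-hard | NP-hard |
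| $a\ge2,\ \ell\ge3$ | NP-hard | NP-hard | NP-hard |

For example, in one area the profiles $(1,1),(1,2),(2,1)$ give a polynomial problem, whereas $(1,1),(2,3),(3,2)$ give an NP-hard one.

The hard instances contain only blocks, and they remain hard if the bounds on market prices are removed. Appendix B shows that deciding whether $W_E>0$ stays NP-hard when hourly orders make every selection dispatchable.

## 3 Tractable Markets

### 3.1 Flat blocks

The next two lemmas rest on standard arguments, which are given in Appendix A.

**Lemma 1.** *Fix $\kappa,a,\ell$. Then $W$ can be computed in time $O(T)$. For each integer $N\ge1$, a best European solution with prices in $\frac1N\mathbb Z$ is given by a longest path in an acyclic graph of size $O(TN^{O(1)})$.*

**Lemma 2.** *Suppose that all blocks of a sparse market are flat and that a selection has supporting prices. If $a=1$, these prices can be chosen integral. If $\ell\le2$, they can be chosen half-integral.*

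Blocks of length one are flat. Taking $N=2$ therefore proves Theorem 1(i).

### 3.2 Ratios that are powers of an integer

Now let $a=1$, $\ell=2$ and $G=m^{\mathbb Z}$. A chain of relations $p_{t+1}=-p_t/m$ produces exponentially large denominators, so Lemma 1 is no longer enough. We shall keep the digits of the current price on a stack.

Add periods $0$ and $T+1$, with no orders and with price $0$. For sets $\sigma_t,\sigma_{t+1}$ that agree on the blocks covering both periods, let $K_t(\sigma_t,\sigma_{t+1})$ be the polygon of pairs
$$(p_t,p_{t+1})\in\Pi_t(\sigma_t)\times\Pi_{t+1}(\sigma_{t+1})$$
that satisfy (3) for all accepted blocks contained in $\{t,t+1\}$. Prices support a selection exactly when each consecutive pair lies in its polygon.

The inequalities defining these polygons come from a finite list that depends only on $\kappa$. Their boundary lines are horizontal, vertical, or *slanted*, with slope $-m^k$ for some $k\in\mathbb Z$. Choose a constant $N$ such that any two non-parallel lines of the list meet in $\frac1N\mathbb Z^2$, and use the coordinates
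$$\xi_t=(-1)^tNp_t .$$
Slanted lines now have slopes $m^k$, and all intersection points are integral.

Call period $t$ an *anchor* if $\xi_t\in\mathbb Z$. Call step $t$ *tight* if $(\xi_t,\xi_{t+1})$ lies on a slanted line defining $K_t$, and *loose* otherwise.

**Lemma 3.** *If a selection has supporting prices, it has supporting prices with at most one loose step between any two consecutive anchors.*

*Proof.* Take a vertex of the polytope of supporting prices. If the claim fails, there are loose steps $s<t$ such that steps $s+1,\dots,t-1$ are tight and none of the periods $s+1,\dots,t$ is an anchor.

No horizontal or vertical constraint on $\xi_{s+1},\dots,\xi_t$ is active, because these numbers are not integers. For the same reason, each of the tight steps lies on only one line. We can thus move $\xi_{s+1},\dots,\xi_t$ slightly along these lines in both directions, keeping all other prices fixed. This is impossible at a vertex. □

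A *pushdown system* has finitely many control states and a stack over a finite alphabet. We use the following result.

**Fact** ([6, 8, 9]). *Given a pushdown system and an initial configuration, one can construct in polynomial time, for each control state, a nondeterministic finite automaton that accepts exactly the stack contents reachable in that state.*

**Proof of Theorem 1(ii).**

*Tight steps are stack operations.* Represent a number $\xi$ with a finite base-$m$ expansion as follows. Keep $\lfloor\xi\rfloor$ in the control state. Keep the fractional digits on the stack, with the most significant on top and no trailing zeros. Then:

- Adding an integer changes only the control state.
- Comparing with an integer needs only $\lfloor\xi\rfloor$ and a test for an empty stack.
- Multiplying by $m$ pops a digit $d$, with $d=0$ if the stack is empty. The integer part becomes $m\lfloor\xi\rfloor+d$.
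- Dividing by $m$ replaces $\lfloor\xi\rfloor$ by its quotient and pushes the remainder. A zero is not pushed on an empty stack.

If a slanted line meets $K_t$, it does so in a segment with integral endpoints $(\alpha,\beta)$ and $(\alpha',\beta')$, where $\alpha\le\alpha'$. The corresponding tight step tests $\alpha\le\xi\le\alpha'$ and replaces $\xi$ by $\beta+m^k(\xi-\alpha)$. It uses boundedly many of the operations above, with bounded integer parts. The same holds when the step is taken backwards in time.

*The graph of anchors.* Its vertices are the triples $(s,\sigma_s,\xi_s)$ with $\xi_s\in\mathbb Z$ and $|\xi_s|\le N\kappa$. Fix two vertices with periods $s<s'$, a step $t$ with $s\le t<s'$, compatible sets $\sigma_t,\sigma_{t+1}$, and integers $w,w'$ of absolute value $O(T)$.

Let $F$ be the set of values $\xi_t$ reachable from the first vertex by tight steps, ending with $\sigma_t$ and collecting welfare $w$ in periods $s+1,\dots,t$. Define $F'$ in the same way, going backwards from the second vertex to $\sigma_{t+1}$ and collecting welfare $w'$ in periods $t+1,\dots,s'$. Join the two vertices by an arc of weight $w+w'$ if
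$$(F\times F')\cap K_t(\sigma_t,\sigma_{t+1})\ne\emptyset. \tag{4}$$

Every path from $(0,\emptyset,0)$ to $(T+1,\emptyset,0)$ yields a European solution whose welfare is the weight of the path. By Lemma 3, every selection with supporting prices yields such a path. So $W_E$ is the weight of a longest path. There are polynomially many instances of (4), and it remains to decide each of them.

*Deciding (4).* Store the period, the set of accepted blocks and the welfare collected so far in the control state. This gives $O(T^2)$ states. For each of the boundedly many integer parts, the Fact provides polynomial-size automata for the fractional digits of the elements of $F$ and of $F'$.

Once the integer parts are fixed, $K_t$ imposes boundedly many inequalities $c\varphi+c'\varphi'\le\gamma$ on the fractional parts $\varphi,\varphi'$, with bounded integer coefficients. Each can be checked by a finite automaton, as in [4]. This automaton reads pairs of digits $(d,d')$, the shorter word being padded with zeros, and replaces $\gamma$ by $m\gamma-cd-c'd'$. The inequality holds exactly when the final $\gamma$ is nonnegative. Once $|\gamma|\ge|c|+|c'|$, this bound persists and the sign of $\gamma$ never changes, so boundedly many states suffice.

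Condition (4) is therefore the non-emptiness of a product automaton of polynomial size. □

## 4 Intractable Markets

### 4.1 From programs to order books

In this section there are one or two areas. With two areas, each period is declared *open* or *closed*. A *node* is an area-period pair, except that the two pairs of an open period form a single node.

A *test* is an inequality $\sum_t q_tp_{l,t}\le c$ or $\sum_t q_tp_{l,t}\ge c$, on at most three consecutive periods of one area, with positive integers $q_t$. It is condition (3) for a buy or sell block with quantities proportional to $q$ and limit price $c/\sum_tq_t$. An equation counts as two tests.

A *module* $e$ is a nonempty set of tests that is connected through shared nodes. Different modules use separate copies of their tests. A *link* at a node $\nu$ is an equation $\sum_ec_ez_e=0$ over the modules meeting $\nu$, with $c_e\in\{0,\pm1\}$.

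**Lemma 4.** *Suppose that the data of all tests come from a fixed finite set of rationals, that modules have bounded size, and that each period meets boundedly many tests and links. For a constant $\kappa$, and up to a constant change of the price unit, one can construct in polynomial time a $\kappa$-sparse market with the following properties.*

*(a) Its orders are one block for each test, and further blocks of length one.*

*(b) Its dispatchable selections correspond bijectively to the 0/1 solutions $z$ of the links. The block of a test in module $e$ is accepted exactly when $z_e=1$. The welfare is $\omega\sum_ez_e$, for a constant $\omega>0$.*

*(c) Supporting prices agree across areas in open periods and pass the tests of every module with $z_e=1$. Conversely, any such prices in $[-3,3]$ support the selection.*

*Proof.* Let $H$ bound the number of tests and links starting in one period. Number those starting in period $t$ from $1$ to at most $H$, and add $H\cdot(t\bmod3)$. This gives bounded exponents $k(\cdot)$ that are distinct among the tests and links meeting any one node. Let $B$ be an integer larger than every $q_t$ and than the number of modules meeting a node.

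Give the block of test $j$ the quantities $Q^j=\pm B^{k(j)}q^j$, with the sign required by the test. For each module $e$ and each node $\nu$ that it meets, add a one-period *balancing block* at $\nu$, with variable $y_{e,\nu}$ and quantity
$$-\sum_{j\in e}Q^j_\nu+\sum_{\text{links } r\text{ at }\nu}B^{k(r)}c^r_e .$$
Its limit price is $3$ if it buys and $-3$ if it sells.

The line has capacity zero in closed periods. In open periods its capacity in each direction exceeds the total volume of orders, so that (2) forces equal prices.

Write $e(j)$ for the module of test $j$. A selection is dispatchable exactly when, at every node $\nu$,
$$\sum_{j\text{ meeting }\nu}\pm B^{k(j)}q^j_\nu\,(y_j-y_{e(j),\nu})+\sum_{r\text{ at }\nu}B^{k(r)}\sum_ec^r_e\,y_{e,\nu}=0. \tag{5}$$
A sum of distinct powers of $B$, with integer coefficients of absolute value less than $B$, vanishes only if all its coefficients vanish. This shows that balancing blocks have nonzero quantities. It also shows that (5) holds exactly when $y_j=y_{e(j),\nu}$ for each test meeting $\nu$ and the variables $y_{e,\nu}$ satisfy the links at $\nu$. By connectedness, all blocks of a module $e$ share one value $z_e$. This gives the bijection in (b), and (c) follows.

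The total welfare of the blocks of a module takes finitely many values. Choose $\omega>0$ above all of them. In each module, raise the limit price of one buying balancing block, or lower that of one selling balancing block, until this total equals $\omega$. This preserves (c). Finally, multiply all prices by a common denominator. □

We apply Lemma 4 to programs that act on real registers. The horizon is divided into *rounds*. The registers at the start of a round are stored in the prices of its *input nodes*, which are also the output nodes of the previous round.

A *program* has a finite set of arcs for each round. Each arc carries an instruction relating the old and new register values. It has a tail state unless it is *initial*, and a head state unless it is *final*. A *run* is a sequence of arcs in consecutive rounds, with matching states, from an initial arc to a final arc. It is *feasible* if some register values satisfy all its instructions.

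Each arc is given a module that implements its instruction, as described below. Each round also gets a *token* module, consisting of the test $p_\nu\le3$ at one input node $\nu$. At that node we impose two kinds of links:

- For each state, the number of active arcs entering it equals the number leaving it.
- The number of active arcs in the round equals the variable of the token.

Dispatchable selections then correspond to sets of runs occupying disjoint rounds, with welfare $2\omega$ per occupied round. If the selection has supporting prices, all its runs are feasible. Conversely, a single run has supporting prices if its tests can be passed with prices in $[-3,3]$.

### 4.2 Two registers

Fix an integer $m\ge3$. There are two registers $u,v$, kept in $[-1,1]$ by one-period tests on the input and output nodes. To *read* a sign $s\in\{\pm1\}$ from $u$ is to replace $u$ by $mu-(m-1)s$, and likewise for $v$. An instruction leaves each register unchanged or reads a sign from it. Thus
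$$u'=\lambda u+\gamma,\qquad v'=\mu v+\delta,\qquad (\lambda,\gamma),(\mu,\delta)\in\{(1,0),\,(m,\pm(m-1))\}.$$
There is one further instruction, the *reset* $u'=u,\ v'=-u$.

**Lemma 5.** *From a given register value, at most one word of each length can be read. Every word $s_1\dots s_n$ can be read from some value.*

*Proof.* Reading $s$ from $u$ requires $su\ge(m-2)/m>0$, which determines $s$. The word $s_1\dots s_n$ can be read from $(m-1)\sum_ks_km^{-k}$. □

**A program for satisfiability.** Take a formula in conjunctive normal form, with $n$ variables and $b\ge2$ nonempty clauses. For each clause in turn, the program performs a reset and then reads $n$ signs from $v$, which it interprets as truth values. The state records whether the current clause is satisfied yet, and a run can finish a clause only if it is. The register $u$ never changes.

There are $D=b(n+1)$ rounds, each with boundedly many arcs. Initial arcs occur only in the first round, and final arcs only in the last. Runs exist, and each occupies all rounds, so each has welfare $W>0$.

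By Lemma 5, a feasible run reads the same assignment for every clause, and every satisfying assignment gives a feasible run. Once the instructions are implemented, we therefore have
$$W_E=W\ \text{ if the formula is satisfiable},\qquad W_E=0\ \text{ otherwise}. \tag{6}$$

We give three implementations. Periods are numbered from the start of the round, and $p,p'$ denote the prices in the first and second areas. In each implementation, registers in $[-1,1]$ give prices in $[-3,3]$.

**One area, length three, ratios in $m^{\mathbb Z}$.** A round lasts three periods, with $(p_1,p_2)=(u,v)$ and $(p_4,p_5)=(u',v')$. Impose
$$\lambda p_1+\mu p_2+p_3=-\gamma-\delta,\qquad \mu p_2+p_3+p_4=-\delta,\qquad p_3+p_4+p_5=0 .$$
These equations give $p_4=\lambda u+\gamma$ and $p_5=\mu v+\delta$. For a reset, take $\lambda=\mu=1$ and $\gamma=\delta=0$, and replace the last equation by $p_4+p_5=0$.

**Two areas, length three, flat blocks.** Take $m=3$. Let $S_k(t)$ be the equation $p_{t-k+1}+\dots+p_t=0$, and let $S'_k(t)$ be the same equation for $p'$. Among periods $1,\dots,12$, open the line in periods $1,4,7,11$. Impose:

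- $S_3(t)$ for $t=3,\dots,8$ and for $t=12,13,14$;
- $S_2(9)$ and $S_2(10)$;
- $S'_2(t)$ for $t=2,3,6,9,10$;
- $S'_3(5)$, $S'_3(8)$, and $p'_{10}+p'_{11}=\gamma$.

From $(p_1,p_2)=(u,v)$, these conditions successively determine the prices below, where $w=3u+\gamma$. Open periods are starred.

| $t$ | 1* | 2 | 3 | 4* | 5 | 6 | 7* | 8 | 9 | 10 | 11* | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $p_t$ | $u$ | $v$ | $-u-v$ | $u$ | $v$ | $-u-v$ | $u$ | $v$ | $-v$ | $v$ | $w$ | $-v-w$ |
| $p'_t$ | $u$ | $-u$ | $u$ | $u$ | $-2u$ | $2u$ | $u$ | $-3u$ | $3u$ | $-3u$ | $w$ | free |

Finally, $(p_{13},p_{14})=(v,w)$. Replacing $S'_3(8)$ by $S'_2(8)$ gives $w=u+\gamma$ instead. Replacing $p'_{10}+p'_{11}=\gamma$ by $S_2(11)$ gives $w=-v$.

A round consists of two such systems, the second shifted by twelve periods. They map $(u,v)$ to $(v,u')$ and then to $(u',v')$. This implements every instruction, including the reset, in a round of 24 periods with a fixed line schedule.

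**Two areas, length two, ratios in $m^{\mathbb Z}$.** Here we implement only the satisfiability program. In it, $u'=u$ throughout, and each round consists either entirely of resets or entirely of reads.

A round lasts two periods, with $(p_1,p'_1)=(u,-v)$ and $(p_3,p'_3)=(u',-v')$. In a reading round the line is closed, and we impose
$$p_1+p_2=0,\quad p_2+p_3=0,\qquad mp'_1+p'_2=\delta,\quad p'_2+p'_3=0 .$$
In a reset round, open the line in period 2 and replace the third equation by the redundant test $p'_1+p'_2\le6$. Then $v'=p'_2=p_2=-u$.

In a reading round, the tests of the two areas are not connected. We therefore put the tests of the first area in one separate module, shared by all arcs of the round. Tokens and state links go in the second area. At each boundary between rounds, one more link in the first area equates the numbers of active modules of the two rounds that meet there.

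The first round is a reset. Hence the shared modules are all active when there is a run, and all inactive otherwise. All runs still have the same welfare, and (6) holds.

### 4.3 A non-integer ratio

Let $a=1$ and $\ell=2$, and suppose that $G$ contains $\theta=r/q>1$, in lowest terms, with $q\ge2$. Only one price now passes from one period to the next. We use its denominator to store many bits that can be changed independently.

A round lasts one period, and the register is $\xi_t=(-1)^tp_t$. For $\rho\in\{1/\theta,1,\theta\}$ and an integer $\gamma$ with $|\gamma|\le\theta$, the instruction $\xi'=\rho\xi+\gamma$ is the equation
$$\rho p_t+p_{t+1}=(-1)^{t+1}\gamma .$$
After clearing denominators, this is a pair of tests with ratio in $G$. Initial arcs also require $\xi=0$, and final arcs require $\xi'=0$.

Consider the greedy expansion of $1$ in base $\theta$ [18]:
$$\psi_0=1,\qquad d_h=\lfloor\theta\psi_{h-1}\rfloor,\qquad \psi_h=\theta\psi_{h-1}-d_h\in[0,1).$$

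**Lemma 6.** *(a) A finite sum $\sum_{h\ge1}c_h\psi_h$ with $c_h\in\{0,\pm1\}$ vanishes only if every $c_h$ is zero.*

*(b) For $h\ge1$ and $c\in\{0,\pm1\}$, there is a sequence of $2h+1$ instructions that maps every $\xi$ to $\xi+c\psi_h$. All intermediate values have absolute value at most $|\xi|+1$.*

*(c) For each $M\ge1$, there are $2M$ indices $h\in\{1,\dots,2M^2\}$ whose values $\psi_h$ lie in one interval of length $1/M$.*

*Proof.* (a) By induction, $q^h\psi_h$ is an integer congruent to $r^h$ modulo $q$. Let $h$ be the largest index with $c_h\ne0$. Then $q^h$ times the sum is congruent to $\pm r^h$, which is nonzero modulo $q$.

(b) Divide by $\theta$ in each of $h$ rounds, and then add $c$. Next, for $k=1,\dots,h$, multiply by $\theta$ and subtract $cd_k$. After the $k$-th of these last instructions, the register holds $\theta^{k-h}\xi+c\psi_k$.

(c) Split $[0,1)$ into $M$ equal intervals and apply the pigeonhole principle. □

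Take a formula as before, and put $M=n(b-1)$. Split the indices given by Lemma 6(c) into $M$ pairs, one for each $(i,k)$ with $1\le i<b$ and $1\le k\le n$. If $(i,k)$ receives the pair $h,h'$, set $\Delta_{i,k}=\psi_h-\psi_{h'}$. Then $|\Delta_{i,k}|\le1/M$.

The program goes through the clauses $i$ and, for each clause, through the variables $k$. It chooses a bit $s_{i,k}\in\{0,1\}$. It then adds $s_{i,k}\Delta_{i,k}$ if $i<b$, and subtracts $s_{i,k}\Delta_{i-1,k}$ if $i>1$. Each of these operations uses Lemma 6(b) twice.

The state stores only the current bit and whether the current clause is satisfied. As before, a run can finish only a satisfied clause. There are $O(M^3)$ rounds, each with boundedly many arcs, and every run occupies all of them.

Starting from zero, the register ends at
$$\sum_{i<b}\sum_k(s_{i,k}-s_{i+1,k})\,\Delta_{i,k}.$$
By Lemma 6(a), this is zero exactly when the same assignment was chosen for every clause.

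Between two operations, each $\Delta_{i,k}$ has coefficient $0$ or $\pm1$ in the register, so $|\xi|\le1$. During an operation, $|\xi|\le3$ by Lemma 6(b). All prices thus lie in $[-3,3]$, and (6) holds again.

**Proof of Theorem 1(iii).** Here $\ell\ge2$. If $G$ contains a non-integer greater than $1$, apply Section 4.3.

Otherwise, either $G=\{1\}$ or $G$ has a least element $m>1$, which is an integer. In the second case, division by a suitable power of $m$ brings any element of $G$ into $[1,m)$, and hence to $1$. So $G=m^{\mathbb Z}$.

If $G=\{1\}$, then $a\ge2$ and $\ell\ge3$, and the flat implementation of Section 4.2 applies. If $G=m^{\mathbb Z}$, then $\ell\ge3$ or $a\ge2$, and one of the other two implementations applies, with base $m^2\ge3$. □

## 5 Algorithmic Consequences

### 5.1 Formulations

The mixed integer program of [13] is always compact. The next result concerns exact linear programs, with auxiliary variables allowed. It needs no complexity assumption.

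**Corollary 1.** *Let $Y$ be the convex hull of the selections that have supporting prices. In case (i) of Theorem 1, for fixed $\kappa$, $Y$ is the projection of a polytope with $O(T)$ inequalities. In case (iii), for some $\kappa$, there are markets in which every such description has $2^{T^{\Omega(1)}}$ inequalities.*

*Proof.* In case (i), use the path polytope of the graph in Lemma 1.

In case (iii), take the face of $Y$ on which the first token is active, and project it onto the truth values chosen for the first clause. The image is the convex hull of the satisfying assignments. With one clause per edge of a graph, this is its stable set polytope. There are graphs on $n$ vertices for which every extended formulation of that polytope has $2^{\Omega(\sqrt n)}$ inequalities [10]. Finally, $T$ is polynomial in $n$. □

### 5.2 Tolerances

An *$\varepsilon$-solution* is defined like a European solution, except that the right-hand side of (3) is $-\varepsilon\sum_t|Q^j_t|$. An accepted block may thus lose $\varepsilon$ per unit of energy. Part (i) below is the usual discretization argument (compare [3]). Parts (ii) and (iii) show its limits.

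**Theorem 2.** *(i) For fixed $\kappa,a,\ell$ and any $0<\varepsilon\le\frac12$, an $\varepsilon$-solution with welfare at least $W_E$ can be found in time $T(1/\varepsilon)^{O(1)}$.*

*For some constant $\kappa$, the following hold in $\mathcal M_\kappa(2,3,\{1\})$.*

*(ii) There are markets with $W_E=0$ that have an $\varepsilon$-solution of welfare $W>0$, with $\varepsilon=2^{-\Omega(T)}$.*

*(iii) The task in (i) cannot be performed in time $T^{O(1)}(1/\varepsilon)^{o(1)}$, unless 3-SAT on $n$ variables can be solved in time $2^{o(n)}$.*

*Proof.* (i) Let $N=\lceil1/\varepsilon\rceil$, and round the prices of an optimal European solution down to $\frac1N\mathbb Z$. This preserves integer bounds and weak inequalities between prices, hence membership in each $\Pi_t(\sigma_t)$. Each block loses at most $\varepsilon$ per unit. Now use the graph of Lemma 1 with the relaxed form of (3).

(ii) Take the program whose only run resets, reads $n$ plus signs from $v$, resets again, and reads $n-1$ plus signs followed by a minus sign. It is infeasible by Lemma 5. The two words can be read from $1$ and from $1-4\cdot3^{-n}$, respectively. With $u=-1$, all tests can therefore be passed except one test of the second reset, which is violated by $4\cdot3^{-n}$. Here $T=\Theta(n)$.

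(iii) Consider a nonempty $\varepsilon$-solution of the market built from a formula. Its selection is a run, since the balance equations are exact. Each round consists of boundedly many equations that determine its outputs from its inputs. So all instructions and register bounds hold with error at most $\eta=c\varepsilon$, for a constant $c$. Choose $\varepsilon$ so that $\eta=3^{-n}/(D+4)$.

Compare the readings made for two clauses. Let $g_k$ be the distance between the two values of $v$ after $k$ reads. Then $g_0\le(D+2)\eta$. While the signs agree, $g_k\le3g_{k-1}+2\eta$, so that
$$g_k+\eta\le3^k(D+3)\eta .$$
A first disagreement at position $k\le n$ would give $4-3g_{k-1}-2\eta\le g_k\le2+2\eta$. This implies
$$2\le3g_{k-1}+4\eta\le3^n(D+4)\eta=1,$$
a contradiction. Hence the run reads a single, satisfying assignment.

The output of an algorithm for the task in (i) thus has positive welfare exactly when the formula is satisfiable. We may assume $b=O(n^3)$, so $T$ is polynomial in $n$ and $1/\varepsilon=2^{O(n)}$. □

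### 5.3 Repeated order books

A *daily book* is a finite list of orders and capacities, repeated every 24 periods. Blocks may straddle two days. For a horizon $T$, keep the orders that lie within periods $1,\dots,T$ and clear them in one auction. Let $W(T)$ and $W_E(T)$ be the two optimal values. The bound $\kappa$ is now part of the input.

**Theorem 3.** *Consider daily books in two areas that consist of flat blocks of length at most three. No algorithm distinguishes the following two cases:*

*(a) $W_E(T)=W(T)>0$ for all sufficiently large $T$;*

*(b) no European solution accepts a block, whatever the horizon.*

*The same holds in one area, with blocks of length at most three and ratios in $m^{\mathbb Z}$, for each integer $m\ge2$.*

*Proof.* Post's correspondence problem is undecidable [17]. It asks, given finitely many pairs of nonempty words $(g_i,h_i)$, whether $g_{i_1}\cdots g_{i_k}=h_{i_1}\cdots h_{i_k}$ for some nonempty sequence of indices.

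Add an end marker $\#$, and encode all letters by distinct sign words of the same length. Use the following program, which has the same arcs in every round.

1. Perform a reset. This is the initial arc.
2. One or more times, choose an index $i$, read $g_i$ from $u$, and read $h_i$ with opposite signs from $v$.
3. Read $\#$ from $u$, and read it with opposite signs from $v$.
4. Leave the registers unchanged for any positive number of rounds. The last of these uses the final arc.

After the reset, $v=-u$. By Lemma 5, in a feasible run one of the words $g_{i_1}\cdots g_{i_k}\#$ and $h_{i_1}\cdots h_{i_k}\#$ is a prefix of the other. The marker forces them to be equal. Conversely, a solution of Post's problem gives feasible runs of every sufficiently large length.

Implement this program on a two-way infinite sequence of rounds. Use the flat implementation of Section 4.2, or the one-area implementation with base $m^2$. Rounds last 24 or 3 periods, and the exponents of Lemma 4 can be assigned identically in each round. The result is a daily book.

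Discarding the blocks outside the horizon amounts to rejecting them in (5). So the dispatchable selections are the sets of disjoint runs whose modules fit inside the horizon. If Post's problem has no solution, (b) holds. Otherwise, for large $T$, one feasible run occupies every round that fits. Its welfare is $W(T)$, which gives (a). □

## 6 Conclusions

The European price requirement is a source of complexity in its own right. In sparse markets, welfare maximization always takes linear time, while the European problem is linear, polynomial or NP-hard according to the products and the number of areas allowed. Bounded denominators explain the flat tractable cases. Two-period blocks with ratios that are powers of an integer remain tractable in one area, although their prices can have exponentially large denominators.

The hard instances depend on periods in which the hourly orders leave the price undetermined. If every nonempty $\Pi_t(\sigma_t)$ is a single point, that point is integral and Lemma 1 solves the problem in linear time. The results therefore identify price indeterminacy as the cause of the difficulty in sparse markets. They do not say how often long chains of undetermined prices occur in real order books, which would be worth measuring. Flow-based networks, and sets of ratios that do not form a group, also lie outside the classification.

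## References

[1] M. Ş. Ahunbay, M. Bichler, T. Dobos and J. Knörr. Solving large-scale electricity market pricing problems in polynomial time. arXiv:2312.07071.

[2] H. Bazille, O. Bournez, W. Gomaa and A. Pouly. On the complexity of bounded time and precision reachability for piecewise affine systems. arXiv:1601.05353.

[3] D. Bienstock and G. Muñoz. LP formulations for mixed-integer polynomial optimization problems. arXiv:1501.00288.

[4] B. Boigelot, S. Rassart and P. Wolper. On the expressiveness of real and integer arithmetic automata. *ICALP*, 1998.

[5] U. Boker and T. A. Henzinger. Exact and approximate determinization of discounted-sum automata. *Logical Methods in Computer Science*, 10(1), 2014.

[6] A. Bouajjani, J. Esparza and O. Maler. Reachability analysis of pushdown automata: application to model-checking. *CONCUR*, 1997.

[7] C. Brand, M. Koutecký and S. Ordyniak. Parameterized algorithms for MILPs with small treedepth. arXiv:1912.03501.

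[8] J. Esparza, D. Hansel, P. Rossmanith and S. Schwoon. Efficient algorithms for model checking pushdown systems. *CAV*, 2000.

[9] A. Finkel, B. Willems and P. Wolper. A direct symbolic approach to model checking pushdown systems. *Electronic Notes in Theoretical Computer Science*, 9, 1997.

[10] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

[11] D. S. Hochbaum, N. Megiddo, J. Naor and A. Tamir. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Mathematical Programming*, 62, 1993.

[12] P. Koiran, M. Cosnard and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132, 1994.

[13] M. Madani and M. Van Vyve. A new formulation of the European day-ahead electricity market problem and its algorithmic consequences. CORE Discussion Paper 2013/74.

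[14] M. Madani and M. Van Vyve. Revisiting minimum profit conditions in uniform price day-ahead electricity auctions. arXiv:1508.07967.

[15] A. Martin, J. C. Müller and S. Pokutta. Strict linear prices in non-convex European day-ahead electricity markets. *Optimization Methods and Software*, 29(1), 2014.

[16] C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 64, 1990.

[17] E. L. Post. A variant of a recursively unsolvable problem. *Bulletin of the American Mathematical Society*, 52, 1946.

[18] A. Rényi. Representations for real numbers and their ergodic properties. *Acta Mathematica Academiae Scientiarum Hungaricae*, 8, 1957.

[19] Z. Wang, M. R. Hesamzadeh, S. Zhao and J. Kronqvist. A framework for eliminating paradoxical orders in European day-ahead electricity markets through mixed-integer linear programming strong duality. arXiv:2603.25490.

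## A Proofs of Section 3.1

**Proof of Lemma 1.** To compute $W$, let layer $t$ consist of the at most $2^\kappa$ dispatchable sets $\sigma_t$, with weights $w_t(\sigma_t)$. Join sets in consecutive layers when they agree on the blocks active in both periods. Paths through all layers are exactly the dispatchable selections.

For European solutions, let a vertex also record the prices of all areas in the last $\ell$ periods. There are at most $(2\kappa N+1)^{a\ell}$ such records. Keep a vertex only if its current prices lie in $\Pi_t(\sigma_t)$ and (3) holds for each accepted block ending in period $t$. Require adjacent vertices to agree on their common prices. Paths are then exactly the selections together with supporting prices on the grid. □

**Proof of Lemma 2.** For a flat block, (3) bounds a sum of consecutive prices by an integer. If $a=1$, the polytope of supporting prices is thus defined by an interval matrix and integer right-hand sides. Interval matrices are totally unimodular, so its vertices are integral.

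If $\ell\le2$, every inequality has at most two nonzero coefficients, each equal to $\pm1$, and an integer right-hand side. Such systems have half-integral vertices (compare [11]). To see this, fix a vertex and join two prices whenever they occur in a common active inequality. In each component, a spanning tree expresses every price as $\pm p$ plus an integer, where $p$ is one chosen price. Some further active inequality must determine $p$, and it makes $p$ or $2p$ an integer. □

## B Markets in which every selection is dispatchable

**Proposition 1.** *In case (iii) of Theorem 1, for some constant $\kappa$, deciding whether $W_E>0$ is NP-hard even among markets in which every selection is dispatchable.*

*Proof.* Before applying Lemma 4, add to each module the redundant tests $|p_\nu|\le3$ at all of its nodes. Afterwards, add at each node an hourly buy order with limit price $-L$ and an hourly sell order with limit price $L$, where $L$ is a large constant. Give each of them a volume above the total block volume of the period. Raise the capacities of open lines above the new total volume. Every selection is now dispatchable.

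Consider a European solution, and let $g_\nu$ be the net purchase of the accepted blocks at node $\nu$. Call $\nu$ *unbalanced* if $g_\nu\ne0$. At an unbalanced node, an hourly order absorbs the difference. Since $g_\nu$ is an integer, (1) gives $p_\nu g_\nu\ge L$.

At any other node, (5) holds. If an accepted block meets such a node, then the added tests of some module are accepted there. The price at that node is therefore bounded independently of $L$.

Suppose that there are $n_0>0$ unbalanced nodes. Sum the surpluses in (3) over all accepted blocks that meet at least one of them. There are $O(n_0)$ such blocks. Payments at unbalanced nodes contribute at most $-Ln_0$. All other terms contribute at most $cn_0$, for a constant $c$ independent of $L$. For $L>c$ the sum is negative, which contradicts (3).

Hence every node is balanced. No hourly order is executed, because executing both orders of a node would require $p_\nu\ge L$ and $p_\nu\le-L$. Conversely, the supporting prices constructed in Section 4 leave the new orders out of the money. So $W_E>0$ still holds exactly when the formula is satisfiable. □
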